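\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\slk}{\operatorname{sl}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Weakly Submodular Functions Have Bounded Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every monotone submodular function is a maximum of additive functions. We prove the corresponding representation theorem for the weakly (or proportionally) submodular functions of Borodin, L\^e and Ye. Every monotone function in this class, on a universe of any size $m$, is a maximum of positive hypergraph functions of rank at most 13; that is, it lies in MPH-13. Rank 3 does not suffice, even for an approximation within a factor $o(m^{1/3})$. More generally, the level of the MPH hierarchy needed to contain all monotone $\gamma$-meta-submodular functions is $\Theta(\gamma)$.

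We also show that every bundle has item prices that cover the loss caused by removing any subset and that sum to at most 3 times its weakly submodular value. The constant 3 is optimal. For weakly submodular bidders this gives a prophet inequality with ratio 10 using static item prices, a price of anarchy of at most 6 for simultaneous first-price auctions, and an integrality gap of at most 4 for the configuration LP.
\end{abstract}

{\bf keywords:} weakly submodular functions, MPH hierarchy, uncrossing, combinatorial auctions

\section{Introduction}

In many applications a set of items must be divided among agents with submodular valuations. The standard guarantees for posted prices \cite{FGL15} and for simultaneous auctions \cite{ST13} use one structural fact about such valuations: a monotone submodular function is a maximum of additive functions \cite{LLN06}. Feige et al.\ \cite{MPH} turned this fact into a measure of complementarity. In their class MPH-$k$, the additive functions are replaced by functions that put non-negative weights on sets of at most $k$ items. The guarantees then persist with a loss linear in $k$.

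Borodin, L\^e and Ye \cite{BLY} extended submodularity in another way, by weighting the submodular inequality with the cardinalities of the sets involved. Their \emph{weakly submodular} functions\footnote{The class was later renamed \emph{proportionally submodular}. It differs from the class defined by the submodularity ratio, which is also called weakly submodular.} include monotone submodular functions, the metric dispersion function used in diversification \cite{BLY12}, and $|S|^3$. They showed that the class is incomparable with bounded supermodular degree, and noted that dispersion is in MPH-2. They also asked for structural consequences of the definition that could be used to analyze algorithms. To our knowledge, no bound on the MPH level of the whole class, independent of the size of the universe, was known.

In this paper we prove that every monotone weakly submodular function is in MPH-13. The representation is exact. One might expect the right level to be 3, since the three examples above and their sums are in MPH-3, while $|S|^4$ is not weakly submodular. We show that this is false, so the level lies between 4 and 13. We do not determine it exactly. The proof extends to the $\gamma$-meta-submodular functions of Ghadiri, Santiago and Shepherd \cite{GSS}, for which the level is $\Theta(\gamma)$. Finally, although weakly submodular functions need not be in MPH-3, we prove that they have the item prices that membership in MPH-3 would provide.

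Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:examples} constructs the examples behind the lower bounds, and Section~\ref{sec:related} discusses related work. Sections~\ref{sec:mph} and~\ref{sec:meta} prove the representation theorems for weakly submodular and meta-submodular functions respectively. Section~\ref{sec:prices} treats item prices and auctions, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

Let $U$ be a universe of $m$ elements. Throughout, $f:2^U\to\mathbb{R}$ is monotone and $f(\emptyset)=0$. We write $f_C(A)=f(C\cup A)-f(C)$ and $x_+=\max(x,0)$. For a vector $p$ we write $p(X)=\sum_{j\in X}p_j$. The function $f$ is \emph{weakly submodular} if for all $S$ and $T$,
\begin{equation}\label{eq:def}
|T|f(S)+|S|f(T)\ge |S\cap T|f(S\cup T)+|S\cup T|f(S\cap T).
\end{equation}
For pairwise disjoint sets $(C,A,B)$ of sizes $c,a,b$, consider the inequality
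\begin{equation}
c\,f_C(A\cup B)\le (c+\kappa b)f_C(A)+(c+\kappa a)f_C(B). \tag{$W_\kappa$}
\end{equation}
With $S=C\cup A$ and $T=C\cup B$, inequality \eqref{eq:def} is exactly $(W_1)$. For an integer $\gamma\ge1$, the function $f$ is \emph{$\gamma$-meta-submodular} if $(W_\gamma)$ holds whenever $A$ and $B$ are singletons.\footnote{The definition in \cite{GSS} also allows the two elements to belong to the base set. For monotone $f$ and $\gamma\ge1$, those cases follow from the ones stated here.} Thus weakly submodular functions are 1-meta-submodular.

A function $g$ is \emph{PH-$k$} (positive hypergraph of rank $k$) if $g(T)=\sum_{e\subseteq T}g_e$, where the weights $g_e$ are non-negative and vanish unless $1\le|e|\le k$. Such a function is monotone and supermodular. The product of a PH-$k$ function and a PH-$k'$ function is PH-$(k+k')$. A function is \emph{MPH-$k$} if it is a pointwise maximum of PH-$k$ functions. For monotone $f$, this holds if and only if for every $S$ there is a PH-$k$ function $g$ on $S$ with
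\[
g(S)=f(S)\qquad\text{and}\qquad g(T)\le f(T)\ \text{ for all }T\subseteq S.
\]
Given such a $g$, the prices $p_j=\sum_{e\ni j}g_e$ satisfy
\begin{equation}\label{eq:prices}
p(S)\le k f(S)\qquad\text{and}\qquad f(S)-f(S\setminus X)\le p(X)\ \text{ for all }X\subseteq S.
\end{equation}

When we prove that $g$ or $p$ exists, we may assume that $f$ is \emph{positive}, meaning that $f(T)>0$ for $T\neq\emptyset$. Indeed, $f(T)+\epsilon|T|$ belongs to the same class as $f$. The weights or prices obtained for it stay bounded as $\epsilon\to0$, and any limit point works for $f$.

\section{Examples Outside the Low Levels of the Hierarchy}
\label{sec:examples}

\subsection{Functions of the Cardinality of a Set}

\begin{proposition}\label{prop:binom}
The function $f(S)=\binom{|S|+2\gamma-1}{2\gamma+1}$ is $\gamma$-meta-submodular. For large $m$ it is not in MPH-$2\gamma$.
\end{proposition}
\begin{proof}
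The marginal value at a set of size $c\ge1$ is $\binom{c+2\gamma-1}{2\gamma}$. It grows by the factor $1+2\gamma/c$ when $c$ grows by one, so $(W_\gamma)$ holds for singletons. If $f$ is in MPH-$k$, apply \eqref{eq:prices} with $S=U$ and sum over all singletons $X$. This gives $k\ge (2\gamma+1)m/(m+2\gamma-1)$, which exceeds $2\gamma$ for large $m$.
\end{proof}

\begin{lemma}\label{lem:concave}
Let $\varphi$ be differentiable and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$. If $\varphi'(s)/s^2$ is non-increasing, then $\varphi(|S|)$ is weakly submodular.
\end{lemma}
\begin{proof}
We have $\varphi(s)=\Theta(s^3)$ with $\Theta$ concave and non-decreasing. The case $c=0$ of $(W_1)$ is trivial. For $c>0$, put $\Theta_0(x)=\Theta(c^3+x)-\Theta(c^3)$. By concavity, $\Theta_0(\lambda x+\mu y)\le\lambda\Theta_0(x)+\mu\Theta_0(y)$ for $x,y\ge0$ and $\lambda,\mu\ge1$. The function $|S|^3$ satisfies $(W_1)$ \cite[Proposition 3.10]{BLY}. Divide that inequality by $c$ and apply $\Theta_0$.
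\end{proof}

\subsection{A Quadratic Function That Is Small on Planes}

Let $q$ be a prime power and let $U=\mathbb{F}_q^3$. There are $q^3+q^2+q$ affine planes, each with $q^2$ points. Any three points lie in a plane, and two distinct planes share at most $q$ points. For a plane $H$ and a set $X$, put
\[
z_H(X)=|X\cap H|-|X\setminus H|-q,\qquad Z(X)=\max_H\,(z_H(X))_+ .
\]
Adding a point changes $Z$ by at most 1. Also $Z(X)\le\min(|X|,q^2)$, and $Z(X)=0$ if $|X|\ge2q^2$. For distinct planes we have $|X\cap H|+|X\cap H'|\le|X|+q$, so
\begin{equation}\label{eq:twoplanes}
z_H(X)+z_{H'}(X)\le0 .
\end{equation}

Fix disjoint sets $(C,A,B)$. For any set function $F$, define the slack
\[
\slk(F)=(c+b)F(C\cup A)+(c+a)F(C\cup B)-cF(C\cup A\cup B)-(a+b+c)F(C).
\]
The slack is linear in $F$, and \eqref{eq:def} says that it is non-negative. The slack of $|X|^2$ is
\[
R=ab(a+b)+2abc .
\]

\begin{proposition}\label{prop:Q}
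The function $Q(X)=|X|^2-Z(X)^2$ is monotone and weakly submodular.
\end{proposition}
\begin{proof}
Adding a point to $X$ raises $Z^2$ by at most $2Z(X)+1\le2|X|+1$, so $Q$ is monotone. We must show that $\slk(Z^2)\le R$. Write $\phi(z)=(z_+)^2$.

\emph{Case 1: some plane $H$ has $Z=(z_H)_+$ on both $C\cup A$ and $C\cup B$.} Then $\slk(Z^2)\le\slk(\phi\circ z_H)$. On $C$, $C\cup A$, $C\cup B$ and $C\cup A\cup B$, the function $z_H$ takes values $z$, $z+\alpha$, $z+\beta$ and $z+\alpha+\beta$, where $z\le c$, $|\alpha|\le a$ and $|\beta|\le b$. Since $\phi''$ is 0 on the negative axis and 2 on the positive axis,
\[
\phi(z+\alpha+\beta)-\phi(z+\alpha)-\phi(z+\beta)+\phi(z)=2\theta\alpha\beta
\]
for some $\theta\in[0,1]$. We can take $\theta=1$ when $z,\alpha,\beta\ge0$. Moreover $\phi(z+\alpha)-\phi(z)\le2z_+\alpha+a^2$, and similarly for $\beta$. Therefore
\[
\slk(Z^2)\le ab(a+b)+2z_+(b\alpha+a\beta)-2c\theta\alpha\beta .
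\]
If $z_+(b\alpha+a\beta)\le0$, the right side is at most $R$. Otherwise $z>0$ and one of $\alpha,\beta$ is positive, so $-\theta\alpha\beta\le-\alpha\beta$. The last two terms then sum to at most
\[
2c(b\alpha+a\beta-\alpha\beta)=2c\bigl(ab-(a-\alpha)(b-\beta)\bigr)\le2abc .
\]

\emph{Case 2: there is no such plane.} Then $x=Z(C\cup A)$ and $y=Z(C\cup B)$ are positive and are attained by different planes. Applying \eqref{eq:twoplanes} to $C$ gives $x+y\le a+b$. Now $Z(C)\ge\max(x-a,y-b)$, and at most one of these two numbers is positive. Hence $Z(C)^2\ge\phi(x-a)+\phi(y-b)$. In the same way, $Z(C\cup A\cup B)^2\ge\phi(x-b)+\phi(y-a)$. With $K(x)=x^2-\phi(x-a)-\phi(x-b)$, we obtain
\[
\slk(Z^2)\le c\bigl(K(x)+K(y)\bigr)+\Bigl[bx^2+ay^2-(a+b)\bigl(\phi(x-a)+\phi(y-b)\bigr)\Bigr].
\]
The number $K(x)$ is twice the area of the part of an $a\times b$ rectangle within $\ell_1$ distance $x$ of a corner. Using opposite corners and $x+y\le a+b$, we get $K(x)+K(y)\le2ab$.

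It remains to bound the bracket by $ab(a+b)$. This is clear if $x\le a$ and $y\le b$. Otherwise, by symmetry, $x=a+\delta$ and $0<y\le b-\delta$ for some $\delta>0$. The bracket is then at most $b(a+\delta)^2+a(b-\delta)^2-(a+b)\delta^2=ab(a+b)$.
\end{proof}

\subsection{A Weakly Submodular Function Far From MPH-3}

On large sets, $Q$ has enough slack to allow an additional cubic term.

\begin{theorem}\label{thm:lower}
Let $q\ge7$ and $\psi(s)=((s-6q^2)_+)^3/(36q^2)$. The function $f(X)=Q(X)+\psi(|X|)$ is monotone and weakly submodular. If $g$ is in MPH-3 and $g\le f\le\lambda g$, then
\[
\lambda\ge\frac{(q-6)^3}{72(q^2+q+1)}=\Omega(m^{1/3}).
\]
In particular, $f$ is not in MPH-3 when $q\ge97$.
\end{theorem}
\begin{proof}
Monotonicity is clear. Let $u=a+b+c$. If $u\le6q^2$, then $\slk(f)=\slk(Q)\ge0$. Suppose that $u>6q^2$ and, by symmetry, that $b\ge a$. Then $|C\cup B|>3q^2$, so $Z(C\cup B)=0$ and
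\[
\slk(Z^2)\le u\bigl(Z(C\cup A)^2-Z(C)^2\bigr).
\]
If $Z(C\cup A)=0$, the right side is not positive. Otherwise $c+a<2q^2$, so $b>4q^2$, and the right side is at most $2q^2au\le abu/2\le R/2$. In both cases $\slk(f)$ is at least the slack of $\varphi(|X|)$, where $\varphi(s)=s^2/2+\psi(s)$. In terms of $\xi=1/s$,
\[
\frac{\varphi'(s)}{s^2}=\xi+\frac{((1-6q^2\xi)_+)^2}{12q^2}.
\]
The derivative in $\xi$ is $1-(1-6q^2\xi)_+\ge0$. So Lemma~\ref{lem:concave} applies, and $\slk(f)\ge0$.

Every set of at most three points lies in a plane. Hence $g(U)\le\sum_Hg(H)$ for every PH-3 function, and therefore for every MPH-3 function. It follows that $f(U)\le\lambda\sum_Hf(H)$. The bound follows from $f(H)=q^4-(q^2-q)^2\le2q^3$ and $f(U)\ge q^4(q-6)^3/36$.
\end{proof}

\section{Related Work}
\label{sec:related}

Hypergraph valuations with non-negative weights were studied by Abraham et al.\ \cite{ABDR12}. Feige et al.\ \cite{MPH} proved that functions of supermodular degree $k$, in the sense of \cite{FI13}, are in MPH-$(k+1)$. This does not help here, since dispersion can have supermodular degree $m-1$. Being close to submodular does not help either. The function that is 1 on non-empty proper subsets and 2 on $U$ needs level at least $m/2$, by \eqref{eq:prices}. Further measures of complementarity are studied in \cite{CTZ19}.

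For MPH-$k$ bidders, Feige et al.\ obtained a $(k+1)$-approximation to welfare with demand queries, and a price of anarchy of at most $2k$ for simultaneous first-price auctions. D\"utting et al.\ \cite{DFKL17} obtained a prophet inequality with ratio $4k-2$ using static item prices. Condition \eqref{eq:prices} is a single-bundle form of their weakly balanced prices.

Work on weakly submodular functions has concentrated on maximizing a single function. Santiago and Yoshida \cite{SY20} improved the ratio of \cite{BLY} under a cardinality constraint from about $5.95$ to about $5.07$. They use a bound on the value of a set in terms of the marginals of its elements, and our Lemma~\ref{lem:star} is an analogue of that bound for blocks of elements. Ghadiri et al.\ \cite{GSS} obtained the ratio $O(\gamma^2 2^{4\gamma})$ for $\gamma$-meta-submodular functions under a matroid constraint. They discuss MPH as a separate hierarchy.

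Corollary 3.13 of \cite{BLY} states that welfare maximization reduces to maximizing one weakly submodular function over a partition matroid. However, that reduction does not preserve the class. Let agent 1 have value 1 for two or more items and 0 otherwise, and let agent 2 have value 0. The assignments $\{(1,x),(2,z)\}$ and $\{(1,y),(2,z)\}$ intersect and have welfare 0, while their union has welfare 1. This violates \eqref{eq:def}. Our results on auctions do not use the reduction.

\section{Hypergraph Representation of Weakly Submodular Functions}
\label{sec:mph}

\begin{theorem}\label{thm:main}
Let $f$ be monotone and weakly submodular. For every $S$ there is a PH-4 function $h$ such that $|T|^9h(T)\le f(T)$ for all $T\subseteq S$, with equality at $T=S$. Consequently, $f$ is in MPH-13.
\end{theorem}

Our starting point is the uncrossing argument for polymatroids \cite{Edm70}. There one takes a maximal additive function below $f$ and shows that the tight sets are closed under union. Inequality \eqref{eq:def} is too weak for this when two sets have a small intersection. We therefore multiply the lower bound by a power of $|T|$ that grows faster than \eqref{eq:def} allows. This forces incomparable tight sets of similar size to be almost disjoint. Such sets are then too few to cover all small subsets of $S$.

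We set up the argument with general parameters, so that it can be reused in Section~\ref{sec:meta}. Let $f$ be positive, let $S\ne\emptyset$, and let $r,d\ge3$ be integers. Choose $h$ to maximize $h(S)$ among the PH-$d$ functions on $S$ that satisfy
\[
|T|^rh(T)\le f(T)\qquad\text{for all }T\subseteq S.
\]
This is a feasible and bounded linear program, and $|T|^rh(T)$ is PH-$(r+d)$. Call a non-empty set \emph{tight} if its constraint holds with equality. Our goal is to show that $S$ is tight. Since $h$ is monotone,
\begin{equation}\label{eq:rigid}
f(T)\le(|T|/|W|)^r f(W)\qquad\text{whenever $T$ is tight and }T\subseteq W\subseteq S.
\end{equation}

For $0<\rho<1$, a \emph{$\rho$-family} is a non-empty family $\mathcal F$ of tight sets in which no member contains another and the smallest size is at least $\rho$ times the largest. Its \emph{overlap} is
\[
\ov(\mathcal F)=\sum_{\{T,T'\}\subseteq\mathcal F}|T\cap T'|\Big/\sum_{T\in\mathcal F}|T| ,
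\]
where the first sum is over unordered pairs of distinct members. By inclusion-exclusion,
\begin{equation}\label{eq:union}
\Bigl|\bigcup\mathcal F\Bigr|\ge(1-\ov(\mathcal F))\sum_{T\in\mathcal F}|T| .
\end{equation}

The proof needs four lemmas. The first reduces the theorem to a bound on the overlap.

\begin{lemma}\label{lem:cover}
Suppose that $\rho\ge2/3$, that $\rho^{d-2}\le4/9$, and that every $\rho$-family has overlap at most $1/16$. Then $S$ is tight.
\end{lemma}
\begin{proof}
Suppose not, and let $s=|S|$. For $l\ge0$, let $\mathcal A_l$ consist of those inclusion-maximal tight sets whose size is in $(\rho^{l+1}s,\rho^ls]$. By \eqref{eq:union}, the sizes of the members of $\mathcal A_l$ sum to at most $\frac{16}{15}s$. Since $2\rho>\frac{16}{15}$, the family $\mathcal A_0$ has at most one member. That member is not $S$, so some $v\in S$ lies in no member of $\mathcal A_0$.

Choose $d-1$ points of $S$ independently and uniformly. The probability that a member of some $\mathcal A_l$ with $l\ge1$ contains all of them is at most
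\[
\sum_{l\ge1}\sum_{T\in\mathcal A_l}\Bigl(\frac{|T|}{s}\Bigr)^{d-1}\le\frac{16}{15}\sum_{l\ge1}\rho^{l(d-2)}\le\frac{16}{15}\cdot\frac45<1 .
\]
Take an outcome for which this does not happen and add $v$. We get a set $e$ of at most $d$ points that lies in no tight set. The weight $h_e$ can then be increased, which contradicts the choice of $h$.
\end{proof}

\begin{lemma}\label{lem:uncross}
Let $T$ and $T'$ be tight sets, neither containing the other. If $(W_\kappa)$ holds for $(T\cap T',T\setminus T',T'\setminus T)$, where $\kappa\ge1$, then
\[
(r-1)|T\cap T'|<\kappa(|T|+|T'|).
\]
\end{lemma}
\begin{proof}
Let the three sets have sizes $c,a,b$, so that $a,b>0$. Put $u=a+b+c$, and suppose that $(r-1)c\ge\kappa(2c+a+b)$. Inequality $(W_\kappa)$ reads
\[
c f(T\cup T')+(c+\kappa a+\kappa b)f(T\cap T')\le(c+\kappa b)f(T)+(c+\kappa a)f(T').
\]
Since $T$ and $T'$ are tight, this remains true with $|X|^rh(X)$ in place of $f(X)$. Write $h(T\cap T')=\eta$, $h(T)=\eta+\alpha$ and $h(T')=\eta+\beta$. By supermodularity, $h(T\cup T')\ge\eta+\alpha+\beta$. Hence
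\begin{equation}\label{eq:three}
\alpha\bigl[cu^r-(c+\kappa b)(c+a)^r\bigr]+\beta\bigl[cu^r-(c+\kappa a)(c+b)^r\bigr]+\eta\Psi(a,b)\le0,
\end{equation}
where
\[
\Psi(x,y)=c(c+x+y)^r+(c+\kappa x+\kappa y)c^r-(c+\kappa y)(c+x)^r-(c+\kappa x)(c+y)^r .
\]
The first bracket is positive because $(u/(c+a))^r\ge1+rb/(c+a)>1+\kappa b/c$. The second is positive by symmetry. The function $\Psi$ vanishes on both axes, and for $0<x\le a$ and $0<y\le b$,
\begin{align*}
\frac1r\,\frac{\partial^2\Psi}{\partial x\,\partial y}&=(r-1)c(c+x+y)^{r-2}-\kappa(c+x)^{r-1}-\kappa(c+y)^{r-1}\\
&>(c+x+y)^{r-2}\bigl[(r-1)c-\kappa(2c+x+y)\bigr]\ge0 .
\end{align*}
Thus $\Psi(a,b)>0$. The numbers $\alpha,\beta,\eta$ are non-negative, and $\eta+\alpha>0$ because $f(T)>0$. This contradicts \eqref{eq:three}.
\end{proof}

A bound on pairwise intersections is not enough, as the planes of Section~\ref{sec:examples} show. We also need to control the union of many sets.

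\begin{lemma}\label{lem:star}
Let $W$ be the disjoint union of non-empty sets $C,P_1,\dots,P_N$, and let $\kappa\ge1$. Suppose that $(W_\kappa)$ holds for $(C',P_i,P_l)$ whenever $i\ne l$ and $C'$ is the union of $C$ with any of the remaining parts. Then
\[
f(W)-f(C)\le\Bigl(\frac{|W|}{|C|}\Bigr)^{2\kappa}\sum_{l=1}^Nf_C(P_l).
\]
\end{lemma}
\begin{proof}
We use induction on $N$. The case $N\le1$ is trivial. Number the parts so that $P_1$ minimizes $f_C(P_l)/|P_l|$, and let $C'=C\cup P_1$. For $l\ge2$, inequality $(W_\kappa)$ gives
\begin{align*}
f_{C'}(P_l)&\le f_C(P_l)+\frac{\kappa}{|C|}\bigl(|P_1|f_C(P_l)+|P_l|f_C(P_1)\bigr)\\
&\le\Bigl(1+\frac{2\kappa|P_1|}{|C|}\Bigr)f_C(P_l)\le\Bigl(\frac{|C'|}{|C|}\Bigr)^{2\kappa}f_C(P_l).
\end{align*}
Apply the induction hypothesis to $C',P_2,\dots,P_N$ and add $f_C(P_1)$.
\end{proof}

\begin{lemma}\label{lem:pack}
If $f$ is weakly submodular and $r=9$, then every $\frac23$-family has overlap at most $1/16$.
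\end{lemma}
\begin{proof}
Let $\mathcal F$ be a counterexample with the least number $N\ge2$ of members. We first note that $\ov(\mathcal F)\le1/8$. For $N=2$ this is Lemma~\ref{lem:uncross}. For $N\ge3$, clear denominators in the bounds for the $N$ subfamilies that omit one member, and add them. This gives $(N-2)\ov(\mathcal F)\le(N-1)/16$, which suffices. So by \eqref{eq:union}, the union of any subfamily of $\mathcal F$ has at least $7/8$ of the total size of its members.

Order $\mathcal F$ by non-decreasing size and fix $B\in\mathcal F$. Let $T_1,T_2,\dots$ be the earlier members that meet $B$, listed by non-increasing $|T_i\cap B|$. Put $W_i=B\cup T_1\cup\dots\cup T_i$ and
\[
c_i=\frac{|T_i\cap B|}{|B|},\qquad t_i=\frac{|T_i|}{|B|},\qquad w_i=\frac{|W_i|}{|B|},\qquad\sigma_i=t_1+\dots+t_i .
\]
Then $w_i\ge\frac78(1+\sigma_i)$. It is enough to prove
\begin{equation}\label{eq:goal}
\sum_ic_i\le\frac1{16},
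\end{equation}
since multiplying by $|B|$ and summing over $B$ then gives $\ov(\mathcal F)\le1/16$, a contradiction.

We have $2/3\le t_l\le1$. For $l\le i$, inequalities \eqref{eq:def} and \eqref{eq:rigid} give
\begin{equation}\label{eq:pair}
f(B\cup T_l)\le\frac{t_lf(B)+f(T_l)}{c_l}\le\frac{t_l+t_l^9}{c_i\,w_i^9}\,f(W_i).
\end{equation}
Take $i=l=1$ and cancel $f(W_1)>0$. Since $t/(1+t)^9$ decreases on $[2/3,1]$, we get
\[
c_1\le\Bigl(\frac87\Bigr)^9\,\frac{t_1+t_1^9}{(1+t_1)^9}\le\Bigl(\frac87\Bigr)^9\Bigl(\frac{2/3}{(5/3)^9}+\frac1{2^9}\Bigr)<0.029 .
\]
For $i\ge2$, apply Lemma~\ref{lem:star} with $C=W_0=B$ and the non-empty parts $T_l\setminus W_{l-1}$. By monotonicity, $f(W_i)\le w_i^2\sum_{l\le i}f(B\cup T_l)$. Together with \eqref{eq:pair}, this yields
\[
c_i\le\frac{2\sigma_i}{w_i^7}\le2\Bigl(\frac87\Bigr)^7\frac{\sigma_i}{(1+\sigma_i)^7}.
\]
Now $\sigma_i\ge2i/3$, and $x/(1+x)^7$ decreases for $x\ge1/6$. Therefore
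\begin{align*}
\sum_{i\ge2}c_i&\le2\Bigl(\frac87\Bigr)^7\Bigl(\frac{4/3}{(7/3)^7}+\frac2{3^7}+\frac32\int_2^\infty\frac{x\,dx}{(1+x)^7}\Bigr)\\
&<5.1\,(0.00355+0.00092+0.00090)<0.028 .
\end{align*}
As $0.029+0.028<1/16$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $f$ is positive and $S\ne\emptyset$. Take $r=9$, $d=4$ and $\rho=2/3$. By Lemmas~\ref{lem:pack} and~\ref{lem:cover}, the set $S$ is tight.
\end{proof}

\section{Hypergraph Representation of Meta-Submodular Functions}
\label{sec:meta}

We now assume only the inequality for pairs of single elements. We do not try to optimize the constant.

\begin{theorem}\label{thm:meta}
For every integer $\gamma\ge1$, every monotone $\gamma$-meta-submodular function is in MPH-$(309\gamma+2)$.
\end{theorem}

By Proposition~\ref{prop:binom}, the linear dependence on $\gamma$ is optimal. The next two lemmas pass from single elements to sets. In both, $f$ is $\gamma$-meta-submodular.

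\begin{lemma}\label{lem:small}
Inequality $(W_{2\gamma})$ holds for $(C,A,B)$ whenever $c\ge1$ and $a,b\le\max(1,c/(4\gamma))$.
\end{lemma}
\begin{proof}
If $a,b\le1$, this follows from the definition. So assume that $a,b\le c/(4\gamma)$, and order $A$ and $B$. For $0\le i<a$ and $0\le l<b$, consider $C$ together with the first $i$ elements of $A$ and the first $l$ elements of $B$. Let $x_{il}$ and $y_{il}$ be the marginal values at this set of the next elements of $A$ and $B$. Let $x_{il}+y_{il}+D_{il}$ be their joint marginal value. Then $D_{il}\le\frac\gamma c(x_{il}+y_{il})$.

Put $M=\sum_{i,l}(x_{il}+y_{il})$. We have $x_{il}=x_{i0}+\sum_{l'<l}D_{il'}$, and all marginal values are non-negative. Hence $\sum_{i,l}x_{il}\le bf_C(A)+\frac{\gamma b}{c}M$. Adding the symmetric bound gives $M\le bf_C(A)+af_C(B)+M/2$. Therefore
\[
f_C(A\cup B)-f_C(A)-f_C(B)=\sum_{i,l}D_{il}\le\frac\gamma cM\le\frac{2\gamma}{c}\bigl(bf_C(A)+af_C(B)\bigr).\qedhere
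\]
\end{proof}

\begin{lemma}\label{lem:growth}
If $X_1,\dots,X_N$ all contain a non-empty set $C$ and have union $W$, then
\[
f(W)\le(|W|/|C|)^{12\gamma}\sum_lf(X_l).
\]
\end{lemma}
\begin{proof}
Let $c=|C|$, $w=|W|$ and $\ell=\max(1,\lfloor c/(4\gamma)\rfloor)$, so that $\ell\ge c/(8\gamma)$. Assign each point of $W\setminus C$ to one set $X_l$ that contains it. The points assigned to $X_l$ can be split into at most $1+8\gamma(w-c)/c\le(w/c)^{8\gamma}$ parts of size at most $\ell$. Each such part $P$ has $f_C(P)\le f(X_l)-f(C)$. By Lemma~\ref{lem:small}, we can apply Lemma~\ref{lem:star} with $\kappa=2\gamma$. This gives $f(W)-f(C)\le(w/c)^{12\gamma}\sum_l(f(X_l)-f(C))$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Use the setting of Section~\ref{sec:mph} with $r=300\gamma$, $d=9\gamma+2$ and $\rho=1-1/(10\gamma)$. Then $\rho^{d-2}\le e^{-0.9}<4/9$. By Lemma~\ref{lem:cover}, it suffices to show that every $\rho$-family has overlap at most $1/16$.

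We first show that a $\rho$-family $\{T,T'\}$ has overlap less than $1/8$. Let $c=|T\cap T'|$, $t=|T|=c+a$ and $|T'|=c+b$, where $a\ge b>0$. Suppose that $8c\ge|T|+|T'|$. If $a\le c/(4\gamma)$, then Lemmas~\ref{lem:small} and~\ref{lem:uncross} give $r-1<16\gamma$, which is false. Hence $t<5\gamma a$. Since $a-b\le t/(10\gamma)$, it follows that $b>a/2>t/(10\gamma)$. Put $\tau=|T\cup T'|/t=1+b/t$. Then
\[
2\le\tau^{10\gamma}\qquad\text{and}\qquad\frac{|T\cup T'|}{c}=1+\frac{a+b}{c}\le1+\frac{24b}{t}\le\tau^{24}.
\]
Lemma~\ref{lem:growth} and \eqref{eq:rigid} now give $1\le\tau^{288\gamma}\cdot2\tau^{-r}\le\tau^{-2\gamma}<1$, a contradiction.

With this bound for pairs, the first two paragraphs of the proof of Lemma~\ref{lem:pack} apply unchanged. It remains to prove \eqref{eq:goal}, where now $w_i\ge\frac78(1+\frac9{10}i)\ge1+i/2$. For $l\le i$, Lemma~\ref{lem:growth} with $C=B\cap T_l$, followed by \eqref{eq:rigid}, gives
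\[
f(B\cup T_l)\le(2/c_i)^{12\gamma}\cdot2w_i^{-r}f(W_i).
\]
The same lemma with $C=B$ gives $f(W_i)\le w_i^{12\gamma}\sum_{l\le i}f(B\cup T_l)$. Hence $c_i^{12\gamma}\le2i\,(2w_i)^{12\gamma}w_i^{-300\gamma}$, and so $c_i\le4i\,w_i^{-24}\le8w_i^{-23}$. Finally,
\[
\sum_ic_i\le8\Bigl(\frac23\Bigr)^{21}\sum_{i\ge1}\Bigl(1+\frac i2\Bigr)^{-2}\le16\Bigl(\frac23\Bigr)^{21}<\frac1{16}.\qedhere
\]
\end{proof}

Combining the theorem with the results of \cite{MPH,DFKL17} stated in Section~\ref{sec:related} gives the following.

\begin{corollary}
For monotone $\gamma$-meta-submodular bidders, simultaneous first-price auctions have price of anarchy $O(\gamma)$, and static item prices give a prophet inequality with ratio $O(\gamma)$.
\end{corollary}

\section{Item Prices for Weakly Submodular Valuations}
\label{sec:prices}

Theorem~\ref{thm:main} gives prices satisfying \eqref{eq:prices} with $k=13$. A separate argument gives the optimal constant.

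\begin{theorem}\label{thm:prices}
Let $f$ be monotone and weakly submodular. For every $S$ there are prices $p\ge0$ on $S$ such that $p(S)\le3f(S)$ and $f(S\setminus X)\ge f(S)-p(X)$ for all $X\subseteq S$. The constant 3 cannot be reduced.
\end{theorem}
\begin{proof}
Assume that $f$ is positive. For a set $C$, let $\pi(C)$ be the minimum of $p(C)$ over all $p\ge0$ with $p(X)\ge f(C)-f(C\setminus X)$ for every $X\subseteq C$. Choose a non-empty $C$ that maximizes $M=\pi(C)/f(C)$. We show that $M\le3$.

Scale so that $f(C)=1$, and put $D(X)=1-f(C\setminus X)$. Let $p$ be optimal for $C$. By LP duality, there are weights $\nu_X\ge0$ on the subsets of $C$ with
\[
\sum_{X\ni j}\nu_X\le1\ \text{ for all }j\in C,\qquad\sum_X\nu_XD(X)=M .
\]
Apply \eqref{eq:def} to $C\setminus X$ and $C\setminus Y$, and divide by $|C|$. The constant terms cancel, and the coefficients of $D(X\cap Y)$ and $D(X\cup Y)$ are at most 1. Thus
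\[
\Bigl(1-\frac{|Y|}{|C|}\Bigr)D(X)+\Bigl(1-\frac{|X|}{|C|}\Bigr)D(Y)\le D(X\cap Y)+D(X\cup Y).
\]
Since $D(X\cap Y)\le p(X\cap Y)$, we can rearrange this to
\begin{equation}\label{eq:second}
D(X)-\bigl[D(X\cup Y)-D(Y)\bigr]\le p(X\cap Y)+\frac{|Y|}{|C|}D(X)+\frac{|X|}{|C|}D(Y).
\end{equation}

We sum \eqref{eq:second} with weights $\nu_X\nu_Y$. The bracket is the loss from removing $X$ from $C\setminus Y$. Using the optimal prices for $C\setminus Y$ and the choice of $C$,
\[
\sum_X\nu_X\bigl[D(X\cup Y)-D(Y)\bigr]\le\pi(C\setminus Y)\le M(1-D(Y)).
\]
So for fixed $Y$ the left side of \eqref{eq:second} sums to at least $MD(Y)$, and in total it sums to at least $M^2$. On the right side, the first term sums to $\sum_jp_j(\sum_{X\ni j}\nu_X)^2\le M$. Each of the other two terms sums to at most $M$, because $\sum_X\nu_X|X|\le|C|$. Hence $M^2\le3M$.

For optimality, take $f(T)=|T|^3$ and $S=U$. Each price must be at least $m^3-(m-1)^3$, so $p(U)\ge(3-3/m)f(U)$.
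\end{proof}

We now consider bidders with monotone weakly submodular valuations $v_1,\dots,v_n$, and write $\OPT$ for the optimal welfare. The three arguments below adapt those used for MPH-$k$ in \cite{DFKL17,MPH}. We include them to show that Theorem~\ref{thm:prices} is all that they need.

\begin{corollary}
\begin{enumerate}
\item Suppose that the valuations are drawn independently from known distributions, and that the bidders arrive in any fixed order and buy utility-maximizing sets of unsold items. There are static item prices, the same for all bidders, that give expected welfare at least $\E[\OPT]/10$.
\item With independent valuations, every Bayes--Nash equilibrium of simultaneous first-price auctions has expected welfare at least $\E[\OPT]/6$.
\item The configuration LP has integrality gap at most 4, and there is a randomized polynomial-time 4-approximation to welfare with demand queries.
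\end{enumerate}
\end{corollary}
\begin{proof}
For a profile $v$, let $O_1(v),\dots,O_n(v)$ be an optimal allocation. Let $p(v)$ be the prices given by Theorem~\ref{thm:prices} on these bundles, with price 0 on unallocated items. Their total is at most $3\,\OPT$.

(1) Let $\bar p=\E[p(v)]$ and post the prices $\bar p/5$. If item $j$ sells with probability $\sigma_j$, the expected revenue is $\mathrm{Rev}=\sum_j\sigma_j\bar p_j/5$. Let $v'$ be an independent copy of $v$, and let $X$ be the set sold on the profile $(v_i',v_{-i})$. This set is independent of $(v_i,v'_{-i})$, and it contains everything sold before bidder $i$ arrives on the profile $v$. So bidder $i$ could buy $O_i(v_i,v'_{-i})\setminus X$. Summing over bidders, the expected total utility is at least
\[
\E[\OPT]-\sum_j\Bigl(\sigma_j\bar p_j+(1-\sigma_j)\frac{\bar p_j}{5}\Bigr)\ge\frac25\,\E[\OPT]-4\,\mathrm{Rev}.
\]
Utilities are non-negative and welfare is utility plus revenue. So four times the expected welfare is at least $\frac25\E[\OPT]$.

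(2) We use the smoothness theorem of Syrgkanis and Tardos \cite{ST13}. Suppose that for each profile $v$ there are randomized unilateral deviations whose expected utilities, against any bids, sum to at least $\lambda\,\OPT$ minus $\mu$ times the revenue of those bids, where $\mu\ge1$. The theorem states that every Bayes--Nash equilibrium then has expected welfare at least $(\lambda/\mu)\E[\OPT]$.

Fix the bids, and let $\beta_j$ be the highest bid on item $j$. Let bidder $i$ deviate by drawing $\theta$ uniformly from $[0,1/3]$ and bidding $\theta p_j$ on each $j\in O_i$. If $p_j>0$, she loses $j$ with probability at most $3\beta_j/p_j$. Her expected value is therefore at least $v_i(O_i)-3\beta(O_i)$. Her expected payment is at most $p(O_i)/6\le v_i(O_i)/2$. So we can take $\lambda=1/2$ and $\mu=3$.

(3) The configuration LP maximizes $\sum_{i,S}x_{iS}v_i(S)$ over $x\ge0$, subject to $\sum_Sx_{iS}\le1$ for each bidder $i$ and $\sum_{i,S\ni j}x_{iS}\le1$ for each item $j$. It can be solved in polynomial time with demand queries \cite{BN09}. Give each pair $(i,S)$ an independent Poisson clock of rate $x_{iS}$. When the first clock of bidder $i$ rings, she receives those items of its set that belong to no set whose clock rang earlier.

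Fix $(i,S)$. Let $S_\tau$ be what remains of $S$ after deleting the sets rung by other bidders up to time $\tau$, and let $y(\tau)=\E[v_i(S_\tau)]$. Each item is deleted at rate at most 1. Applying Theorem~\ref{thm:prices} to $S_\tau$ gives $y'\ge-3y$, so $y(\tau)\ge e^{-3\tau}v_i(S)$. The first ring of bidder $i$ comes from $S$ at time $\tau$ with density at least $x_{iS}e^{-\tau}$. Integrating over $\tau$, her expected value is at least $\frac14\sum_Sx_{iS}v_i(S)$.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

Monotone weakly submodular functions can have unbounded supermodular degree, but they all lie in a fixed level of the MPH hierarchy. The same holds for $\gamma$-meta-submodular functions, at a level linear in $\gamma$.

The main question left open is the exact level for weakly submodular functions, which is between 4 and 13. We conjecture that it is 4. Our method is unlikely to reach this value, since it spends part of the rank on a fixed power of the cardinality. It would also be interesting to find the right constant in Theorem~\ref{thm:meta}. Finally, the hypergraphs and the prices come from linear programs of exponential size, whereas for a submodular function they can be read off the marginal values along one chain. Can the prices of Theorem~\ref{thm:prices} be computed, even up to a constant factor, with polynomially many value queries?

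\end{document}
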